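# The Randomness Needed for Online Integer Programming with a Coupling Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of $m$ agents repeatedly divides $K$ indivisible units before learning their discrete concave objectives. Deterministic algorithms have linear regret over $T$ iterations, while randomized ones achieve $O(K\sqrt{T\ln m})$. We determine how much randomness separates the two. A random seed permits sublinear expected regret if and only if its hazard rates are all at most $1/m$. The least entropy of such a seed is exactly $\log_2 m+(m-1)\log_2\frac{m}{m-1}$ bits for the entire run, whatever $K$ and $T$ are. Below this threshold we give matching bounds on the trade-off between entropy and regret for all $m$ and $K$. We also find the exact linear regret rate with a given number of fair coins, and the optimal rate, up to an absolute constant, for a mixture of $N$ deterministic algorithms.

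## 1 Introduction

Karabulut, Ahmed and Nemhauser [10] study agents who share an indivisible resource, such as the advertising slots on a page, and whose objectives are revealed online. They observe that every deterministic algorithm has regret $\Omega(T)$. They obtain expected regret $O(\sqrt T)$ by maintaining a fractional allocation and rounding it at random. Their rounding subroutine tosses up to $m-1$ coins in each iteration, with biases that depend on the data.

We ask what lies between these two results: how much randomness do the agents need, and what do they lose if they have less? The amount turns out to be finite. Two agents need exactly two bits of entropy over the whole horizon, and $m$ agents need fewer than $\log_2 m+1.45$ bits.

## 2 Problem Definition

Let $m\ge2$ and $K\ge1$, and let $\mathcal X=\{x\in\mathbf Z_+^m:\sum_i x_i=K\}$ be the set of allocations. Let $\mathcal F$ consist of the functions $z$ on $\{0,\dots,K\}$ with $z(0)=0$ whose increments are nonincreasing and lie in $[0,1]$. These are the objectives of [10, Theorem 6]. We write $\tilde z$ for the linear interpolation of $z$. In iteration $t$ the agents choose $x^t\in\mathcal X$, after which agent $i$ observes $z_i^t\in\mathcal F$.

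All randomness used during the run is collected in a *seed* $J$, drawn independently of the objectives, with $\Pr(J=n)=w_n$. A *$w$-algorithm* chooses $x^t$ as a function of $J$ and the earlier objectives. The best expected regret available with this seed is

$$R_w(T)=\inf_{w\text{-algorithms}}\ \sup_{z_i^t\in\mathcal F}\left\{\max_{x\in\mathcal X}\sum_{t=1}^T\sum_{i=1}^m z_i^t(x_i)-\sum_{t=1}^T\sum_{i=1}^m\mathbf E\,z_i^t(x_i^t)\right\}.\tag{1}$$

As in [10], the supremum is over fixed sequences of objectives. The law $w$ may depend on $m$, $K$ and $T$.

Unless a seed is constructed explicitly, we number its outcomes so that $w_1\ge w_2\ge\cdots$, omitting those of probability zero. Its tails, hazard rates and entropy are

$$\tau_n=\sum_{j\ge n}w_j,\qquad \lambda_n=\frac{w_n}{\tau_n},\qquad H(w)=\sum_n w_n\ln\frac1{w_n}.$$

Entropy is measured in nats unless bits are specified. Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute, except where we fix $m$ and $K$.

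Agarwal et al. [1] combined multiplicative updates with unbiased rounding for objectives of the form $\min\{x,s\}$. Like [10], they use new randomness in every iteration.

Reingold et al. [15] studied online algorithms that toss a bounded number of coins, and Cosson and Massoulié [7] obtain order-optimal ones for metrical task systems. Their criterion is the competitive ratio. Neyman and Okada [14] and Gossner and Vieille [8] study repeated games with bounded entropy. There the opponent watches the play, and the relevant quantity is entropy per stage.

The closest work concerns minimum-entropy couplings, in which one seed must generate every distribution in a given family. Kocaoglu et al. [12] proposed a greedy coupling. Cicalese et al. [4], Li [13] and Compton [5] bound the optimum using majorization, and the geometric law is the optimal coupling in Compton's extremal example. The error-free rounding statement for $K=1$ in our Theorem 3 should be regarded as essentially known from this literature. For $m=2$, its condition is Kakeya's condition on the subsums of a series [9]. Representing points of a polytope by repeatedly removing a fixed fraction of a vertex is studied by Artstein-Avidan et al. [2].

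Our first contribution is to show that the linear term of (1) equals a static rounding error, for every seed. Our second and main contribution is to determine how small that error can be when exact rounding is impossible. To our knowledge, the resulting trade-offs are new even for $K=1$, which is prediction with expert advice.

Section 3 gives the reduction and treats deterministic algorithms and fair coins. Section 4 identifies the seeds that permit sublinear regret. Section 5 proves the trade-offs, and Section 6 shows what changes without concavity.

## 3 Deterministic Algorithms and Fair Coins

Let $V_k$ be the set of vectors in $\{0,1\}^m$ with $k$ ones, and let $P_k=\{f\in[0,1]^m:\sum_if_i=k\}$ be its convex hull. The means that the seed can produce form the compact set

$$Q_k(w)=\Big\{\sum_n w_nv^n:\ v^n\in V_k\Big\}.$$

For vectors with equal sums, put

$$d(f,p)=\sum_i(f_i-p_i)_+=\sum_i(p_i-f_i)_+=\tfrac12\|f-p\|_1 .$$

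The *rounding error* of the seed is

$$\rho(w)=\max_{1\le k\le\min\{K,m-1\}}\ \max_{f\in P_k}\ \min_{p\in Q_k(w)}d(f,p).\tag{2}$$

Replacing $f$ by $\mathbf 1-f$ shows that the maximum is attained with $k\le m/2$.

We use the standard bound for exponential weights [3, Theorem 2.2]. If $c^1,\dots,c^T\in[0,1]^n$, $\eta=\sqrt{8\ln n/T}$, and $\pi^t$ is the probability vector with $\pi_i^t\propto\exp(\eta\sum_{s<t}c_i^s)$, then

$$\max_i\sum_tc_i^t-\sum_t\pi^t\cdot c^t\le\sqrt{(T\ln n)/2}.\tag{3}$$

**Theorem 1.** *For every seed and every horizon,*

$$\rho(w)\,T\ \le\ R_w(T)\ \le\ \rho(w)\,T+K\sqrt{(T\ln m)/2}.$$

*Proof.* For the upper bound we use the fractional iterates of [10], with the step size of (3). Let $\omega^t=K\pi^t$, where $c_i^t\in[0,1]$ is a supergradient of $\tilde z_i^t$ at $\omega_i^t$. These iterates do not depend on $J$. By concavity and (3), their regret on the functions $\tilde z_i^t$ is at most $K\sqrt{(T\ln m)/2}$.

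Write $\omega^t=b+f$ with $b=\lfloor\omega^t\rfloor$, and let $k=\sum_if_i\le\min\{K,m-1\}$. If $k=0$, play $b$. Otherwise choose $p=\sum_nw_nv^n$ with $d(f,p)\le\rho(w)$, and play $b+v^J$. Each $\tilde z_i^t$ is affine on $[b_i,b_i+1]$ with slope in $[0,1]$, so rounding loses at most $d(f,p)$ in expectation.

For the lower bound, take $k$ and $f$ attaining (2), and put $b=(K-k)\mathbf e_1$ and $y=b+f$. We construct the objectives in order of $t$. Once the earlier ones are fixed, the allocation $X=x^t$ is a function of $J$. Let $r_i=\Pr(X_i>b_i)$, and choose

$$z_i^t(x)=\begin{cases}\min\{x,b_i+1\}&\text{if }f_i>r_i,\\ \min\{x,b_i\}&\text{otherwise.}\end{cases}$$

This choice does not depend on the realized seed, and it gives

$$\sum_i\big(\tilde z_i^t(y_i)-\mathbf E\,z_i^t(X_i)\big)=\sum_i(f_i-r_i)_++\mathbf E\sum_i(b_i-X_i)_+.\tag{4}$$

The set $S=\{i:X_i>b_i\}$ has at most $k+\sum_i(b_i-X_i)_+$ elements. By a fixed rule, shrink or enlarge it to a set $S'$ of size $k$. Then $p=\mathbf E\,\mathbf 1_{S'}$ lies in $Q_k(w)$, so

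$$\rho(w)\le d(f,p)\le\sum_i(f_i-r_i)_++\mathbf E\,|S\setminus S'|.$$

The right side is at most (4). Thus $y$ earns at least $\rho(w)T$ more than the algorithm. Finally, $y$ is a convex combination of the allocations $b+v$ with $v\in V_k$, and the total interpolated objective is affine on their hull. One of these allocations therefore earns at least as much as $y$. □

It remains to understand $\rho(w)$. An algorithm that tosses at most $B$ fair coins has a uniform seed with $2^B$ outcomes, and for uniform seeds the answer is exact.

**Theorem 2.** *If $w$ is uniform on $N$ outcomes and $j=\min\{NK,\lfloor m/2\rfloor\}$, then*

$$\rho(w)=\frac{j(m-j)}{mN}\le\min\Big\{K,\frac m{4N}\Big\}.$$

*In particular, $N=1$ gives the optimal linear regret rate of deterministic algorithms.*

*Proof.* Every $u\in\{0,\dots,N\}^m$ with sum $Nk$ is a sum of $N$ members of $V_k$. To see this, list each agent $i$ a total of $u_i$ consecutive times, and deal the list cyclically into $N$ hands. Hence

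$$Q_k(w)=P_k\cap\tfrac1N\mathbf Z^m.\tag{5}$$

For $f\in P_k$, the fractional parts of $Nf$ add up to an integer $l\le\min\{NK,m-1\}$. Round up the coordinates with the $l$ largest fractional parts, and round down the others. Those $l$ parts add up to at least $l^2/m$. After division by $N$, the error is at most $l(m-l)/(mN)\le j(m-j)/(mN)$.

Conversely, let $k=\lceil j/N\rceil$, and define $f\in P_k$ by $Nf=(Nk-j)\mathbf e_1+(j/m)\mathbf 1$. Every integer vector $u$ with sum $j$ satisfies

$$\sum_i(u_i-j/m)_+\ge\sum_{u_i\ge1}u_i(1-j/m)\ge j(1-j/m).$$

Applying this to $u=Np-(Nk-j)\mathbf e_1$ for $p\in Q_k(w)$ gives the lower bound. □

The extremal points in this proof are the classical holes of the root lattice $A_{m-1}$ [6].

## 4 An Algorithm with the Least Possible Entropy

### 4.1 Necessary Conditions

Our remaining lower bounds come from two kinds of fractional allocation. In the first, all agents have the same share. In the second, one agent has a large share and the others have equal small shares.

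**Lemma 1.** *Let $\rho=\rho(w)$ and $\xi_n=\min\{mw_n,1\}/\tau_n$. Then*

$$\sum_n(w_n-k/m)_+\le\rho/k\qquad\text{for }k=1,\dots,K,\tag{6}$$

$$w_n-\tau_n/m\le\rho\qquad\text{for all }n,\tag{7}$$

$$\tau_n(\xi_n-1)^2/\xi_n\le6\rho\qquad\text{whenever }\xi_n>1.\tag{8}$$

*Proof.* Inequality (6) is trivial for $k\ge m$. Otherwise take $f=(k/m)\mathbf 1$. The function $s\mapsto(s-k/m)_+$ is superadditive on $[0,\infty)$, and each outcome serves $k$ agents. Thus every $p\in Q_k(w)$ has $\sum_i(p_i-k/m)_+\ge k\sum_n(w_n-k/m)_+$.

Next fix $n$ and $0\le s\le\min\{w_n,1/m\}$, and take $f=(1-(m-1)s,s,\dots,s)\in P_1$. A nearest point $p\in Q_1(w)$ assigns each outcome to one agent. Suppose that exactly $j$ of the agents $2,\dots,m$ receive an outcome from $\{1,\dots,n\}$. Each of them has $p_i\ge w_n$, and the other $m-1-j$ receive total probability at most $\tau_{n+1}$. Therefore

$$\rho\ge j(w_n-s)\qquad\text{and}\qquad\rho\ge(m-1-j)s-\tau_{n+1}.\tag{9}$$

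For (7), we may assume $w_n>\tau_n/m$. Take $s=\tau_n/m$, and use the first inequality of (9) if $j\ge1$ and the second if $j=0$.

For (8), let $\bar w=\min\{w_n,1/m\}$ and $\delta=\bar w-\tau_n/m>0$. Take $s=\bar w-\delta/2=\tau_n/m+\delta/2$. The first inequality of (9) gives $j\le2\rho/\delta$. Also,

$$(m-1)s-\tau_{n+1}=(w_n-\tau_n/m)+(m-1)\delta/2\ge m\delta/2.$$

The second inequality now gives $m\delta/2\le\rho+j\bar w\le3\rho\bar w/\delta$. Hence $m\delta^2/\bar w\le6\rho$, which is (8). □

### 4.2 The Algorithm

By (7), exact rounding requires $\lambda_n\le1/m$ for all $n$. Figure 1 rounds exactly with any such seed. Like the subroutine of [10], it removes one vertex at a time from a fractional point. Here, however, the amounts removed are fixed before the data are known, so one seed serves every iteration.

> **Before the first iteration:** draw $J$ and announce it to all agents.
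>
> **In iteration $t$:**
>
> 1. Set $b=\lfloor\omega^t\rfloor$, $f^1=\omega^t-b$ and $k=\sum_if_i^1$. If $k=0$, return $b$.
> 2. For $n=1,\dots,J$, let $v^n\in V_k$ mark the $k$ largest entries of $f^n$, breaking ties by index, and set $f^{n+1}=(f^n-\lambda_nv^n)/(1-\lambda_n)$.
> 3. Return $b+v^J$.

Figure 1: Rounding with a single seed.

The decentralized protocol of [10] already makes $f^1$ public. Each agent can therefore compute its own allocation without further messages.

As an illustration, take the point $f^1=(0.3,0.8,0.9)$ used in [10], with $\lambda_n=1/3$. Then $f^2=(0.45,0.7,0.85)$ and $f^3=(0.675,0.55,0.775)$. The outcomes $J=1,2,3$ have probabilities $1/3$, $2/9$ and $4/27$, and they select $(0,1,1)$, $(0,1,1)$ and $(1,0,1)$.

To compute entropies, let $h$ be the binary entropy function and write

$$g(\lambda)=\frac{h(\lambda)}\lambda=\ln\frac1\lambda+\psi(\lambda),\qquad\psi(\lambda)=1-\sum_{j\ge1}\frac{\lambda^j}{j(j+1)}.$$

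The function $\psi$ is concave and decreases from $1$ to $0$ on $[0,1]$. The chain rule, applied to the successive questions "is $J=n$?", gives

$$H(w)=\sum_n\tau_nh(\lambda_n)=\sum_nw_n\,g(\lambda_n).\tag{10}$$

Define

$$H_m=g(1/m)=\ln m+(m-1)\ln\frac m{m-1},\qquad\text{so that}\qquad\ln(2m)\le H_m<\ln m+1.$$

**Theorem 3.** *We have $\rho(w)=0$ if and only if $\lambda_n\le1/m$ for all $n$. In that case Figure 1, applied to the iterates of Theorem 1, has expected regret at most $K\sqrt{(T\ln m)/2}$. Every such seed has $H(w)\ge H_m$, with equality only for the geometric seed $w_n=\frac1m(1-\frac1m)^{n-1}$.*

*Proof.* Necessity is (7). For sufficiency, let $f^n\in P_k$ with $1\le k\le m-1$. Its $k$-th largest entry is at least $1/(m-k+1)\ge\lambda_n$. Its $(k+1)$-st largest entry is at most $k/(k+1)\le1-\lambda_n$. Thus $f^{n+1}\in P_k$.

Summing the identities $\tau_nf^n=w_nv^n+\tau_{n+1}f^{n+1}$ gives $f^1=\sum_nw_nv^n$. So $\rho(w)=0$, and the regret bound follows from the proof of Theorem 1. The entropy statement follows from (10), since $g$ is strictly decreasing. □

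The method of Knuth and Yao [11] samples a distribution using, on average, at most two more fair coins than its entropy in bits. Hence fewer than $\log_2m+3.5$ tosses suffice on average for the entire run.

## 5 Trade-offs Below the Threshold

### 5.1 Two Approximate Roundings

Suppose that the hazard rates slightly exceed $1/m$. The greedy rule may then overdraw an agent's share. Each overdraft removes that agent from further consideration, which limits the total error. Neither lemma in this subsection requires the outcomes to be sorted.

**Lemma 2.** *If $\lambda_n\le4/(3m)$ for all $n$, then*

$$\rho(w)\le\sum_{a=2}^m\theta_a,\qquad\text{where }\theta_a=\sup_n\,(w_n-\tau_n/a)_+ .$$

*Proof.* Let $f\in P_k$ with $k\le m/2$. Starting from $u^1=f$, we construct vectors $u^n\in\tau_nP_k$. Let $a$ be the number of positive entries of $u^n$, let $v^n$ mark its $k$ largest entries, and let $i$ index the $k$-th largest. The first $k-1$ entries add up to at most $(k-1)\tau_n$, so $u_i^n\ge\tau_n/a$.

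If $k\ge2$, the $(k-1)$-st largest entry is similarly at least $2\tau_n/m\ge w_n$. Also $m\ge4$ and $k+1\le3m/4$, so the $(k+1)$-st largest is at most $k\tau_n/(k+1)\le\tau_n-w_n$. Thus only entry $i$ of $u^n-w_nv^n$ can be negative, and for $k\ge2$ no entry exceeds $\tau_{n+1}$.

If entry $i$ is negative, raise it to zero and lower other entries by the same total amount, keeping them nonnegative. Call the resulting vector, repaired or not, $u^{n+1}$. It lies in $\tau_{n+1}P_k$. For $k=1$ this follows from nonnegativity and the value of the sum.

A repair moves the vector a distance $w_n-u_i^n\le\theta_a$ in $d$, and cannot occur when $a=1$. The number $a$ never increases, and each repair decreases it. Since $u^n\to0$, the triangle inequality gives $d(f,\sum_nw_nv^n)\le\sum_{a\ge2}\theta_a$. □

When a larger error is allowed, it pays to have one heavy outcome. The next lemma shows that the remaining outcomes can then be coarse without adding to the error bound.

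**Lemma 3.** *Let $w$ have one outcome of probability $\alpha\in(0,1]$, and let $N\ge m/(K\alpha)$ further outcomes share the remaining probability equally. Then $\rho(w)\le K\alpha$.*

*Proof.* The case $\alpha=1$ is trivial. Put $\beta=1-\alpha$. Given $f\in P_k$, assign the heavy outcome to the vector $v$ marking the $k$ largest entries, and let $r=f-\alpha v$. By (5), the other outcomes can produce any $p\in[0,\beta]^m$ with sum $k\beta$ whose entries are multiples of $\beta/N$. We need such a $p$ with $d(r,p)\le K\alpha$.

Let $O_-=\sum_i(-r_i)_+$ and $O_+=\sum_i(r_i-\beta)_+$. Only marked entries contribute to $O_-$, so $O_-\le k\alpha$. Only unmarked entries contribute to $O_+$, and $(f_i-\beta)_+\le\alpha f_i$, so $O_+\le k\alpha$. If $O_+>0$, all marked entries of $f$ exceed $\beta$. Consequently

$$\min\{O_-,O_+\}\le K(\alpha-\beta)_+ .$$

Clip the entries of $r$ to $[0,\beta]$, and round them down and up to multiples of $\beta/N$, obtaining $\underline p\le\overline p$. There are three cases.

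- If $\sum_i\underline p_i\ge k\beta$, choose $p\le\underline p$. Then $d(r,p)=O_-$.
- If $\sum_i\overline p_i\le k\beta$, choose $p\ge\overline p$. Then $d(r,p)=O_+$.
- Otherwise choose $\underline p\le p\le\overline p$. Then $d(r,p)\le\min\{O_-,O_+\}+m\beta/N$. Since $m\beta/N\le K\alpha\beta\le K\min\{\alpha,\beta\}$, this is at most $K\alpha$. □

### 5.2 Regret versus Entropy

Let $H^*(\varepsilon)=\inf\{H(w):\rho(w)\le\varepsilon\}$. By Theorem 1, this is the entropy needed for a long-run regret of at most $\varepsilon$ per iteration. The following is our main result.

**Theorem 4.** *For all $m\ge2$ and $K\ge1$,*

$$H^*(\varepsilon)=\begin{cases}H_m-\Theta\!\left(m\varepsilon\ln\dfrac{e}{m^2\varepsilon}\right)&\text{if }0<\varepsilon\le m^{-2},\\[3mm] H_m-\Theta\!\left(\sqrt\varepsilon+\dfrac{\varepsilon\ln m}K\right)&\text{if }m^{-2}\le\varepsilon\le1,\\[3mm] \left(1-\dfrac\varepsilon K\right)\ln\dfrac m\varepsilon+O(1)&\text{if }1\le\varepsilon\le\min\{K,m\}.\end{cases}$$

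*The last error term is at most $3$ in absolute value.*

*Proof.* For $\lambda\ge1/m$, concavity of $\psi$ gives

$$0\le\psi(1/m)-\psi(\lambda)\le\frac{\lambda-1/m}{1-1/m}\le2\Big(1-\frac1{m\lambda}\Big)\le2\ln(m\lambda).$$

Hence

$$\ln(m\lambda)\le H_m-g(\lambda)\le3\ln(m\lambda)\qquad\text{for }\lambda\ge1/m.\tag{11}$$

*Lower bounds.* Suppose $\rho(w)\le\varepsilon$. Write $\ln_+=\max\{\ln,0\}$, and set

$$S_1=\sum_nw_n\ln_+(mw_n),\qquad S_2=\sum_nw_n\ln_+\xi_n .$$

We have $m\lambda_n=\max\{mw_n,1\}\,\xi_n$, and $g(\lambda_n)\ge H_m$ when $\lambda_n\le1/m$. So (10), (11) and the definition of entropy give

$$H_m-H(w)\le3(S_1+S_2)\qquad\text{and}\qquad H(w)\ge\ln m-S_1.\tag{12}$$

To bound $S_1$, let $G(s)=\sum_n(w_n-s/m)_+$. Integrating term by term gives

$$S_1=G(1)+\int_1^mG(s)\,\frac{ds}s .$$

By (6), we have $G(1)\le\min\{1,\varepsilon\}$, $G(s)\le\min\{1,2\varepsilon/s\}$ for $1\le s\le K$, and $G(s)\le\varepsilon/K$ for $s\ge K$. It follows that

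$$S_1\le\begin{cases}3\varepsilon+\frac\varepsilon K\ln m&\text{if }\varepsilon\le1,\\[1mm] 3+\ln\varepsilon+\frac\varepsilon K\ln\frac m\varepsilon&\text{if }1\le\varepsilon\le\min\{K,m\}.\end{cases}\tag{13}$$

The second line and (12) prove the lower bound in the third range.

To bound $S_2$, note that $\ln\xi\le(\xi-1)/\sqrt\xi\le\xi-1$ for $\xi\ge1$. By (7) and (8),

$$\ln_+\xi_n\le\min\Big\{\frac{m\varepsilon}{\tau_n},\sqrt{\frac{6\varepsilon}{\tau_n}}\Big\}.$$

The right side is a decreasing function of $\tau_n$, and $w_n=\tau_n-\tau_{n+1}$. Therefore

$$S_2\le\int_0^1\min\Big\{\frac{m\varepsilon}s,\sqrt{\frac{6\varepsilon}s}\Big\}\,ds\le5\sqrt\varepsilon .$$

With (12) and (13), this proves the lower bound in the second range. In the first range, splitting the integral at $s=m^2\varepsilon$ gives $S_2\le m\varepsilon\big(5+\ln\frac1{m^2\varepsilon}\big)$. Since $S_1\le\varepsilon(3+\ln m)\le2m\varepsilon$, that case follows as well.

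*Construction for the first range.* Starting from $\tau_1=1$, define

$$w_n=\frac{\tau_n}m+\min\Big\{\varepsilon,\frac{\tau_n}{2m^2}\Big\},\qquad\tau_{n+1}=\tau_n-w_n .$$

Then $1/m\le\lambda_n\le\min\{4/(3m),1/(m-1)\}$. In Lemma 2 we have $\theta_a=0$ for $a<m$ and $\theta_m\le\varepsilon$, so $\rho(w)\le\varepsilon$. Using (10), (11), $\ln(1+s)\ge s/2$ on $[0,1]$, and $\tau_{n+1}\ge\tau_n/3$, we obtain

$$H_m-H(w)\ge\frac12\sum_nw_n\min\Big\{\frac{m\varepsilon}{\tau_n},\frac1{2m}\Big\}\ge\frac16\int_0^1\min\Big\{\frac{m\varepsilon}s,\frac1m\Big\}\,ds=\frac{m\varepsilon}6\ln\frac e{m^2\varepsilon}.$$

*Constructions for the second range.* First take the geometric seed with hazard rate $(1+\gamma)/m$, where $\gamma=\sqrt\varepsilon/3$. Each $\theta_a$ is at most $\gamma/m$, and it vanishes unless $a>(1-\gamma)m$. Lemma 2 and $1/m\le\sqrt\varepsilon$ give

$$\rho(w)\le(\gamma m+1)\gamma/m\le\varepsilon.$$

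By (11), $H_m-H(w)\ge\ln(1+\gamma)\ge\sqrt\varepsilon/6$.

Now let $\alpha=\varepsilon/K$. If $\alpha<m^{-1/2}$, then $\alpha\ln m\le\sqrt\alpha\,m^{-1/4}\ln m\le2\sqrt\varepsilon$, and the seed above suffices. Otherwise give one outcome probability $\alpha$, and distribute the rest in proportion to the geometric seed of Theorem 3. This seed produces $\alpha v+(1-\alpha)f$ for any $f\in P_k$ and $v\in V_k$, so $\rho(w)\le K\alpha=\varepsilon$. Its entropy is $h(\alpha)+(1-\alpha)H_m$, and hence

$$H_m-H(w)=\alpha\big(H_m-g(\alpha)\big)\ge\alpha\ln(m\alpha)\ge\frac{\varepsilon\ln m}{2K}.$$

The better of the two seeds gives the claimed bound.

*Construction for the third range.* Apply Lemma 3 with $\alpha=\varepsilon/K$ and $N=\lceil m/\varepsilon\rceil$. The entropy is

$$h(\alpha)+(1-\alpha)\ln N\le(1-\alpha)\ln(m/\varepsilon)+2\ln2.\qquad\square$$

In particular, $H^*(\varepsilon)\to H_m$ as $\varepsilon\to0$. Any fixed entropy budget below $H_m$ therefore forces linear regret, even if the seed is redesigned for each horizon.

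### 5.3 Regret versus the Number of Outcomes

Let $\rho^*(N)$ be the infimum of $\rho(w)$ over seeds with at most $N$ outcomes. This is the best regret rate of a weighted mixture of $N$ deterministic algorithms.

**Theorem 5.** *For all $m\ge2$, $K\ge1$ and $N\ge1$,*

$$\rho^*(N)=\Theta\left(\min\Big\{K,\,1+\frac mN\Big\}\Big(1-\frac1m\Big)^N\right).$$

*Proof.* Write $q=1-1/m$, and recall that $q^m\ge1/4$. For $N\le m$, Theorem 2 gives the upper bound. For $N>m$, keep the first $N-m$ outcomes of the geometric seed, and split the remaining probability $q^{N-m}$ into $m$ equal parts. Run Figure 1 on the first outcomes and apply Theorem 2 to the residual point. The error is at most $q^{N-m}/4\le q^N$.

For the lower bound, let $w$ have at most $N$ outcomes and put $\rho=\rho(w)$. If $N\le m/2$, apply (6) with $k=\min\{K,\lfloor m/(2N)\rfloor\}$. This gives $\rho\ge k(1-Nk/m)\ge k/2$, as required.

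If $N>m/2$, it suffices to prove $\rho\ge q^N/529$. Applying (7) to the last outcome shows that $\rho>0$, and we may assume $\rho\le1$. Let $L\le N$ be the last index with $\tau_L\ge\rho$. For $n\le L$, inequality (8) gives first $\xi_n\le8$ and then $\xi_n-1\le7\sqrt{\rho/\tau_n}$.

Put $\sigma_n=(w_n-1/m)_+$, so that $w_n=\tau_n\xi_n/m+\sigma_n$. Then

$$\tau_{n+1}\ge q\tau_n-\frac7m\sqrt{\rho\tau_n}-\sigma_n\qquad(n\le L).$$

Since $\sqrt{(a-b)_+}\ge\sqrt a-b/\sqrt a$ for $a>0$ and $b\ge0$, and since $q\ge1/2$, we get

$$\sqrt{\tau_{n+1}}\ge\sqrt q\,\sqrt{\tau_n}-\frac{10\sqrt\rho}m-\sigma_n\sqrt{2/\rho}.$$

Iterate this inequality, using $1-\sqrt q\ge1/(2m)$ and the bound $\sum_n\sigma_n\le\rho$ from (6). The result is

$$\sqrt\rho>\sqrt{\tau_{L+1}}\ge q^{N/2}-22\sqrt\rho,$$

so $\rho\ge q^N/529$. □

Unequal weights thus gain at most a constant factor for $N\le m$, and an exponential factor for large $N/m$. Consider the third experimental setting of [10], where $m=4$ and $K=7$. The deterministic rate is exactly $1$. To reach rate $10^{-3}$, a fair die needs 1000 faces, whereas the loaded die in the proof needs 24. Rate zero requires about $3.245$ bits of entropy.

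More generally, fix $m$ and $K$. By Theorem 1, the regret is $O(\sqrt T)$ precisely when $\rho(w)=O(T^{-1/2})$. Table 1 lists what this requires.

Table 1: Randomness that is necessary and sufficient for expected regret $O(\sqrt T)$, with $m$ and $K$ fixed.

| Measure | Requirement |
|---|---|
| Fair coins, in the worst case | $\frac12\log_2T-O(1)$ |
| Deterministic algorithms in the mixture | $\dfrac{\ln T}{2\ln(m/(m-1))}-O(1)$ |
| Entropy of the seed | $H_m-O(T^{-1/2}\ln T)$ |

## 6 Objectives Without Concavity

The threshold $H_m$ does not depend on $K$. We now show that this is a consequence of discrete concavity. Allow every $z$ with $z(0)=0$ and increments in $[0,1]$, in any order. Put $M=m\lceil K/2\rceil$, and let $\rho_{M,1}(w)$ denote (2) for $M$ agents and one unit.

**Theorem 6.** *For this class of objectives, every $w$-algorithm has worst-case expected regret at least $\rho_{M,1}(w)T/2$. If $\lambda_n\le1/(mK)$ for all $n$, some centralized $w$-algorithm has expected regret at most $K\sqrt{(T\ln|\mathcal X|)/2}$. Consequently, the entropy threshold for sublinear regret lies between $\ln(mK)$ and $\ln(mK)+1$.*

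*Proof.* Encode $x\in\mathcal X$ by $\chi(x)_{ij}=\mathbf 1\{x_i\ge j\}$ for $1\le j\le K$. The total objective is linear in $\chi(x)$. The entries of $\chi(x)$ add up to $K$, so the convex hull $P$ of these vectors has dimension at most $mK-1$.

By Carathéodory's theorem, every $y\in P$ has a representation in which some $\chi(x)$ has weight at least $1/(mK)$. Thus $(y-\lambda_n\chi(x))/(1-\lambda_n)\in P$. Repeating this step as in Theorem 3 writes $y=\sum_nw_n\chi(x^{(n)})$. In each iteration, apply this to the mean of $\chi$ under exponential weights on $\mathcal X$, and play $x^{(J)}$. Total payoffs lie in $[0,K]$, so (3) gives the upper bound.

For the lower bound, say that $x$ has label $(i,j)$ if $x_i=j>K/2$. There are $M$ labels, each of them occurs, and an allocation has at most one. Let $f$ be a distribution on the labels attaining $\rho_{M,1}(w)$, and let $Y$ be a random allocation whose label has law $f$.

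Given the earlier objectives, put $X=x^t$ and $D_{ij}=\Pr(Y_i\ge j)-\Pr(X_i\ge j)$. These numbers add up to zero. Let the $j$-th increment of $z_i^t$ be $1$ if $D_{ij}>0$, and $0$ otherwise. Then $Y$ earns $\frac12\sum_{i,j}|D_{ij}|$ more than $X$ in expectation.

Assign a fixed label to $X$ whenever it has none, and let $p$ be the resulting law of its label. The seed produces $p$, and

$$(f_{ij}-p_{ij})_+\le(D_{ij})_++(-D_{i,j+1})_+,\qquad\text{where }D_{i,K+1}=0.$$

Summing over labels gives $\rho_{M,1}(w)\le\sum_{i,j}|D_{ij}|$. The best fixed allocation earns at least the expected total of $Y$, which proves the regret bound.

By Theorem 4 for $M$ agents, the threshold is at least $H_M\ge\ln(2M)\ge\ln(mK)$. The geometric seed with hazard rate $1/(mK)$ shows that it is at most $H_{mK}<\ln(mK)+1$. □

## 7 Conclusions

For discrete concave objectives, the best linear regret rate with a given seed equals a static rounding error. This error vanishes exactly when the hazard rates are at most $1/m$. One geometric random variable therefore replaces all the coins in the algorithm of [10], and no seed of smaller entropy can do so. Theorems 2, 4 and 5 quantify the loss under each of three limits on randomness.

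These guarantees concern the expected regret (1). They do not give concentration of the realized regret, and they do not protect against an opponent who learns the seed by watching the allocations. The sharp constants in Theorems 4 and 5 and the exact threshold in Theorem 6 remain open.

## References

[1] A. Agarwal, P. Bartlett, and M. Dama. Optimal allocation strategies for the dark pool problem. *arXiv:1003.2245*, 2010.

[2] S. Artstein-Avidan, T. Falah, and B. A. Slomka. Vertex generated polytopes. *arXiv preprint*.

[3] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[4] F. Cicalese, L. Gargano, and U. Vaccaro. Minimum-entropy couplings and their applications. *IEEE Transactions on Information Theory*, 65, 2019.

[5] S. Compton. A tighter approximation guarantee for greedy minimum entropy coupling. *ISIT*, 2022.

[6] J. H. Conway and N. J. A. Sloane. *Sphere Packings, Lattices and Groups*. Springer, third edition, 1999.

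[7] R. Cosson and L. Massoulié. Barely random algorithms and collective metrical task systems. *NeurIPS*, 2024.

[8] O. Gossner and N. Vieille. How to play with a biased coin? *Games and Economic Behavior*, 41, 2002.

[9] S. Kakeya. On the partial sums of an infinite series. *Science Reports of the Tôhoku Imperial University*, 3, 1914.

[10] E. Karabulut, S. Ahmed, and G. Nemhauser. Decentralized online integer programming problems with a coupling cardinality constraint.

[11] D. E. Knuth and A. C. Yao. The complexity of nonuniform random number generation. In *Algorithms and Complexity: New Directions and Recent Results*. Academic Press, 1976.

[12] M. Kocaoglu, A. G. Dimakis, S. Vishwanath, and B. Hassibi. Entropic causal inference. *AAAI*, 2017.

[13] C. T. Li. Efficient approximate minimum entropy coupling of multiple probability distributions. *IEEE Transactions on Information Theory*, 67, 2021.

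[14] A. Neyman and D. Okada. Repeated games with bounded entropy. *Games and Economic Behavior*, 30, 2000.

[15] N. Reingold, J. Westbrook, and D. D. Sleator. Randomized competitive algorithms for the list update problem. *Algorithmica*, 11, 1994.
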